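\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Mixed-Logit Equilibrium Sets and the Limits of Random Restarts}
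\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference about multiplicity from random restarts treats a solver's outputs as draws from finitely many categories. For the Morrow--Skerlos solver of mixed-logit pricing games, \citet{NC} justify this for almost all primitives. We determine how far ``almost all'' can be improved when utility is linear in price and there is an outside good. With finitely many consumer types, every market has finitely many stationary prices. With countably many types, a diagonal copy of any nonempty compact subset of $(0,\infty)^k$ is exactly the set of equilibrium markups of a market with $2k$ single-product firms, and all these equilibria are strict. Bounded price coefficients suffice if and only if the set is real analytic. Simulating demand restores finiteness but can conceal all multiplicity. We construct a duopoly with any prescribed compact interval of positive equilibrium markups such that, for every large number of simulation draws, the simulated market very probably has one equilibrium, which attracts every continuous-time restart in a large price box. That equilibrium lies near the bottom or near the top of the interval, each with probability close to one half.
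\end{abstract}

\section{Introduction}

Equilibrium prices in a mixed-logit market have to be computed numerically, and theory seldom says how many equilibria there are. Applied researchers therefore start a solver from many price vectors and check whether the runs agree. \citet{NC} turn this practice into Bayesian inference. Their treatment of multiplicity rests on a \emph{categorical reduction}, which requires the solver to have finitely many terminal outcomes. In their application, the solver of \citet{MS}, they argue that this holds for prevalent primitives, that is, outside a negligible exceptional set.

A researcher works with one particular market and cannot easily tell whether it is exceptional. She might hope for one of three improvements:
\begin{itemize}
\item There are no exceptions among the markets a computer actually solves, in which demand is an average over finitely many consumer types.
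\item There are no exceptions among mixed-logit markets at all.
\item If there are exceptions, an accurate finite approximation will expose them through restarts that disagree.
\end{itemize}
We prove the first statement and give counterexamples to the other two. Throughout, utility is linear and decreasing in price, marginal costs are constant, and there is an outside good.

Theorem~\ref{thm:finite} shows that a market with finitely many types has finitely many stationary prices, whatever its costs, tastes, and ownership structure. No genericity assumption is needed.

Our main result, Theorem~\ref{thm:realize}, describes what happens beyond finitely many types. Take any nonempty compact $V\subset(0,\infty)^k$. There is a market with $2k$ single-product firms and countably many types whose equilibrium markups are exactly the vectors $(w,w)$ with $w\in V$. Each equilibrium is strict, and the solver has no other rest point. The price coefficients can be chosen bounded if and only if $V$ is real analytic, and in that case they can be confined to an arbitrarily short interval. Thus two firms can have a Cantor set of strict equilibria. Four firms can have a circle of them even if consumers have almost identical price coefficients.

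Theorem~\ref{thm:simulation} connects the two regimes. Given $0<a<b$, we construct a duopoly in which every common markup in $[a,b]$ is an equilibrium, and we replace its demand by an average over $T$ random consumers. With probability as close to one as we like, the simulated market has a unique equilibrium, and the idealized continuous-time solver finds it from every start in a large price box. Whether its markups are near $a$ or near $b$ is essentially a fair coin toss. This remains true however large $T$ is.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:strategy} outlines the method. Section~\ref{sec:model} defines markets and the solver. Section~\ref{sec:sets} describes the possible equilibrium sets, and Section~\ref{sec:application} treats simulated markets. Sections~\ref{sec:limits} and~\ref{sec:conclusion} discuss scope and implications. Complete proofs are in the appendices.

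\section{Related Methods}\label{sec:related}

Three lines of work are close to ours: descriptions of equilibrium sets, finiteness theorems based on transcendence, and approximation by mixed logit.

\paragraph{Generic Finiteness and Universality}
For exchange economies, \citet{Debreu} proves generic finiteness, and \citet{MasColell} shows that any nonempty compact set of positive normalized prices is an equilibrium set. Theorem~\ref{thm:realize} is modeled on the latter result. \citet{Datta} proves a universality theorem for finite games. In differentiated-products pricing, \citet{CN} and \citet{AAF} give conditions for existence and uniqueness. The closest finiteness statement for the Morrow--Skerlos solver is the prevalent one in \citet[Section~6]{NC}. We know of no earlier description of the infinite equilibrium sets that mixed logit permits.

\paragraph{Finiteness From Transcendence}
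\citet{AR} and \citet{Okuno} prove that a Gaussian mixture has finitely many critical points. Okuno credits the key step to a 2026 paper of Wang on the homoscedastic case. These papers apply the theorem of \citet{Ax} along a hypothetical analytic arc of solutions. Theorem~\ref{thm:finite} uses their method. What we add there is the observation that the markup equation of \citet{BLP} has the form that the method needs.

\paragraph{From Approximate to Exact Representation}
\citet{MT} show that mixed logit approximates general random utility models, and \citet{LS} study the reach of such approximations. Approximation is not enough here, since an arbitrarily small error can destroy a continuum of equilibria. We prove exact representation results, using Fourier deconvolution and the decomposition of extreme-value shocks in \citet{Cardell}. We also use two familiar devices: the surplus function of a discrete-choice model \citep{McFadden} and the equal-revenue demand curve of auction theory.

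\section{Analytical strategy}\label{sec:strategy}

\subsection{Markups and Exponentials}
A single-product monopolist facing one logit type has the first-order condition $\alpha m=1+e^{\alpha(v-m)}$, where $m$ is the markup. This expresses $m$ as a rational function of $e^{-\alpha m}$. The same feature persists with any finite number of products and types. Ax's theorem says that nonconstant analytic functions cannot be expressed in this way through their own exponentials, so the solutions cannot contain a curve. An infinite sum of rational functions need not be rational, which leaves room for counterexamples.

\subsection{Surplus Reduction}
We cannot choose the firms' payoffs separately, because all market shares are derivatives of one function, consumer surplus. We therefore design that function directly, in a model without logit shocks. We begin with a population for which each firm's profit is flat over a range of its own prices. A small change in surplus then places the equilibria where we want them. Finally, we smooth the population without moving any equilibrium and write it exactly as a mixture of logit types.

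\section{Model}\label{sec:model}

\subsection{Mixed-Logit Markets}
There are $d$ products, partitioned among firms. We write $l\sim j$ if products $l$ and $j$ have the same owner. Fix marginal costs $\mathbf c\in(0,\infty)^d$. Prices are $p\in[0,\infty)^d$, and we work with the markups $m=p-\mathbf c$.

A consumer of type $\theta=(\alpha,v)\in(0,\infty)\times\R^d$ gets utility $\alpha(v_j-m_j)+\xi_j$ from product $j$ and $\xi_0$ from the outside good. The shocks $\xi_0,\dots,\xi_d$ are independent standard Gumbel variables, and $v_j$ is a valuation net of cost. Her choice probabilities are
\[
\sigma_j(m;\theta)=\frac{e^{\alpha(v_j-m_j)}}{1+\sum_l e^{\alpha(v_l-m_l)}}.
\]

\begin{definition}[Market]
A market is a probability measure $\nu$ on types with $\int\alpha^2\,d\nu<\infty$. Its shares are $s_j=\int\sigma_j\,d\nu$, and the owner of product $j$ earns $\sum_{l\sim j}m_ls_l$. An equilibrium is a pure Nash equilibrium in prices. It is strict if every firm's best response is unique.
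\end{definition}

The derivative of the owner's profit with respect to $m_j$ is $F_j(m)=\int F_j(m;\theta)\,d\nu$, where
\begin{equation}\label{eq:foc}
F_j(m;\theta)=\sigma_j\Big[1-\alpha m_j+\alpha\sum_{l\sim j}\sigma_lm_l\Big].
\end{equation}
We call $S(\nu)=\{m\in\R^d:F(m)=0\}$ the \emph{stationary set}.

\subsection{The Morrow--Skerlos Solver}
Let $\Lambda_j=\int\alpha\sigma_j\,d\nu>0$ and $Q_j=F_j/\Lambda_j$. The field $Q$ is $C^1$, and the iteration of \citet{MS} is $m\mapsto m+Q(m)$. Following \citet{NC}, we idealize it as the flow $\dot m=Q(m)$, projected so that prices stay nonnegative. A \emph{reachable terminal outcome} (RTO) is the limit of a trajectory, or the symbol $\dagger$ if some trajectory has no limit. They show that the outcome map is measurable and that the RTOs other than $\dagger$ are the roots of the projected field \citep[Propositions~4.6 and~4.7 and their proofs]{NC}.

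\begin{lemma}\label{lem:rto}
The set $S(\nu)$ lies in $(0,\infty)^d$, contains every equilibrium, and equals the set of RTOs other than $\dagger$.
\end{lemma}
\begin{proof}
Suppose $F(m)\le0$ in every coordinate, and let $m_j$ be the smallest markup. If $m_j\le0$, the bracket in \eqref{eq:foc} is at least $1-\alpha m_j(1-\sum_{l\sim j}\sigma_l)\ge1$, so $F_j(m)>0$. Hence all markups are positive. Equilibria and roots of the projected field satisfy $F\le0$, with $F_j=0$ whenever $p_j>0$. They therefore lie in $S(\nu)$. Conversely, points of $S(\nu)$ are roots of the projected field.
\end{proof}

\section{Equilibrium Sets}\label{sec:sets}

\subsection{Finitely Many Types}

\begin{theorem}[No exceptional primitives]\label{thm:finite}
If $\nu$ is supported on $T<\infty$ types, then $S(\nu)$ is finite, for every cost vector and ownership structure. Its size is bounded by a number depending only on $d$ and $T$.
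\end{theorem}
\begin{proofsketch}
The stationary set is compact and analytic, so it contains an analytic arc if it is infinite. Along that arc, the markups are rational functions of the exponentials $e^{-\alpha_tm_j}$. This contradicts Ax's theorem. The full argument is in Appendix~\ref{app:finite}.
\end{proofsketch}

By Lemma~\ref{lem:rto}, the categorical reduction therefore holds whenever demand is computed by Monte Carlo or by a finite quadrature rule with positive weights.

\subsection{Exact Logit Representations}

Let $K_\alpha$ be the density of the vector $\big((\xi_j-\xi_0)/\alpha\big)_{j\le d}$. A consumer of type $(\alpha,v)$ behaves like a population of shock-free consumers whose valuations have density $K_\alpha(\cdot-v)$. We say that a finite measure $\nu$ \emph{represents} a function $f$ if
\[
f=\int K_\alpha(\cdot-v)\,d\nu(\alpha,v)\quad\text{almost everywhere}.
\]
In that case, $\nu$ and the shock-free population with density $f$ have the same shares at all prices.

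Put $\omega(v)=e^{-|v|_1}$, and write $f\asymp\omega$ if $f/\omega$ lies between two positive constants. A real function $f$ is \emph{tube-analytic} if, for some $\rho\in(0,\frac12]$, it extends holomorphically to the tube $\{v+\ii y:|y|_\infty<2\rho\}$ with
\[
\|f\|_\rho:=\sup_{v\in\R^d,\ |y|_\infty<2\rho}\frac{|f(v+\ii y)|}{\omega(v)}<\infty .
\]

\begin{proposition}[Exact representation]\label{prop:rep}
\leavevmode
\begin{enumerate}
\item[(a)] If $f\asymp\omega$ is tube-analytic, then for every large $\alpha$ there is a continuous $g\asymp\omega$ with $f=g*K_\alpha$.
\item[(b)] If $f\asymp\omega$ is smooth and each of its derivatives is $O(\omega)$, then $f=\sum_ig_i*K_{\alpha_i}$, where $g_i\asymp\omega$, $\alpha_i\ge4d$, and $\sum_i\alpha_i^q\int g_i\le C_q<\infty$ for every $q\ge0$. The $C_q$ depend only on $q$, $d$, and the constants in the hypotheses.
\item[(c)] If $g\asymp\omega$, $\alpha\ge4d$, and $\varepsilon>0$, then $g*K_\alpha$ is represented by a measure on countably many types, all with price coefficients in $[\alpha,\alpha+\varepsilon]$.
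\end{enumerate}
\end{proposition}
\begin{proofsketch}
For (a), divide Fourier transforms. The resulting $g$ is close to $f$ relative to $\omega$, and hence positive. For (b), split $f$ into positive tube-analytic pieces of rapidly decreasing mass. For (c), move half of the mass of $g$ onto a fine lattice. The discretization error is absorbed by the other half once we slightly raise its price coefficient, and the step can then be repeated. Appendix~\ref{app:rep} gives the details.
\end{proofsketch}

\subsection{Infinitely Many Types}

\begin{definition}
A market \emph{realizes} a set $Z$ if $S(\nu)=Z$ and every point of $Z$ is a strict equilibrium. A compact set is \emph{analytic} if it is the zero set of a real-analytic function defined on an open neighborhood of it.
\end{definition}

If $\nu$ realizes $Z$, then $Z$ is both the equilibrium set and the set of RTOs other than $\dagger$. The solver is then sound and complete in the terminology of \citet{NC}.

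\begin{theorem}[Realizable sets]\label{thm:realize}
Let $V\subset(0,\infty)^k$ be nonempty and compact, and let $Z=\{(w,w):w\in V\}$. Consider $d=2k$ single-product firms with any costs.
\begin{enumerate}
\item[(a)] $Z$ is realized by a market with countably many types in which $\alpha$ has finite moments of all orders.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $V$ is analytic;
\item[(ii)] $Z$ is realized by a market with bounded price coefficients;
\item[(iii)] $Z$ is realized by a market with one common price coefficient and a continuous positive density of valuations;
\item[(iv)] for every $\varepsilon>0$, $Z$ is realized by a market with countably many types whose price coefficients lie in an interval of length $\varepsilon$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proofsketch}
Start from flat profits and group the firms in pairs. One perturbation of surplus makes each firm want to match its partner's markup. A second pushes the common markups toward a point of $V$, with a strength that vanishes exactly on $V$. After smoothing, Proposition~\ref{prop:rep} gives (a). For (b) the density must be tube-analytic, so smooth cutoffs are unavailable. We instead build an analytic surplus that agrees with the target to high order along $Z$. Its error is dominated pointwise by the target first-order conditions, so no zero is created or lost. The proof occupies Appendix~\ref{app:realize}.
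\end{proofsketch}

In particular, ``finitely many types'' in Theorem~\ref{thm:finite} cannot be weakened to ``countably many types,'' even when price coefficients are nearly equal and demand is real analytic.

\section{Application}\label{sec:application}

\subsection{Simulated Markets}
Mixed-logit shares are commonly computed by simulation \citep{CG}. Draw $\theta_1,\dots,\theta_T$ independently from $\nu$, and let $\nu_T$ be their empirical measure. The draws are held fixed while the solver is restarted. By Theorem~\ref{thm:finite}, $\nu_T$ has finitely many equilibria even when $\nu$ has a continuum. One might expect them to fill out the continuum as $T$ grows. The next result shows that they need not.

\begin{theorem}[Uniqueness created by simulation]\label{thm:simulation}
Let $0<a<b$ and $0<\varepsilon<\min\{\frac12,\frac{b-a}2\}$, and consider two single-product firms with any costs. There is a market $\nu$, in which $\alpha$ has finite moments of all orders, with the following properties.
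\begin{enumerate}
\item[(a)] The market $\nu$ realizes $\{(t,t):a\le t\le b\}$. If initial markups are drawn independently from a density on $[a,b]^2$, its flow converges in every run, and almost surely no two runs have the same limit.
\item[(b)] Fix any sufficiently large price box $X=[0,\bar p]^2$. For all large $T$ and each $t\in\{a,b\}$, the following holds with probability at least $\frac12-\varepsilon$: the market $\nu_T$ has exactly one equilibrium, both of its markups are within $\varepsilon$ of $t$, and the flow of $\nu_T$ converges to it from every initial price in $X$.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
A given demand system has many logit representations. We choose one containing a small group of very price-sensitive consumers who value both products highly. Sampling error is then dominated by the sampled members of this group who are nearly indifferent between the firms. Too many of them push prices down along the whole segment of equilibria, and too few push prices up. The exact market offers no restoring force along the segment, so the sign of the error selects an endpoint, however small the error is. Appendix~\ref{app:application} contains the proof.
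\end{proofsketch}

\subsection{Posterior Calculations}
The two cases in part (b) are disjoint. With probability at least $1-2\varepsilon$, therefore, all restarts of the simulated market agree, under any restart distribution on $X$. Take the spike-and-slab prior of \citet{NC} with spike mass $\frac12$ and a uniform slab. After $n$ agreeing runs, the posterior probability of uniqueness is $(n+1)/(n+2)$.

This conclusion is correct for $\nu_T$, and checking that the reported prices are a true equilibrium of $\nu_T$ would confirm it. Yet $\nu$ has a continuum of equilibria. A second researcher using independent draws will, about half the time, report the opposite endpoint with the same confidence. The ratio $b/a$ can be as large as we please.

\citet[Sections~4.4 and~7.2]{NC} caution that numerical error can merge a continuum of outcomes into finitely many. Theorem~\ref{thm:simulation} shows that an error tending to zero can leave just one, for the solver in their own application.

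\section{Limits of the Results}\label{sec:limits}

\subsection{Exceptional Primitives}
Our examples are constructed for a given cost vector, and they do not contradict generic finiteness. They show what the exceptional set contains. We make no claim about how often estimated markets lie near it.

\subsection{Tastes and Solvers}
Theorem~\ref{thm:finite} uses linearity of utility in price, so it does not cover the logarithmic income effects of \citet{BLP}. The valuations in our examples have unbounded support. We have not settled whether a continuum of equilibria can occur when $\nu$ has compact support, or when the random coefficients are normal.

Theorems~\ref{thm:finite} and~\ref{thm:realize} concern stationary sets, which are the same for the flow and for the discrete iteration. The convergence statements in Theorem~\ref{thm:simulation} are proved only for the flow.

\section{Conclusion}\label{sec:conclusion}
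With utility linear in price and an outside good, prevalent finiteness for the Morrow--Skerlos solver improves to unconditional finiteness when there are finitely many consumer types. The improvement stops there. Countably many types can produce a copy of any compact set of equilibria, and bounded price coefficients impose only analyticity on such a set. A simulated market always admits the categorical reduction, but its restarts cannot certify uniqueness in the market being simulated. In our example the problem is exposed by redrawing the consumers, and not by redrawing the initial prices.

\begin{thebibliography}{99}
\small
\bibitem[Aksoy-Pierson et~al.(2013)]{AAF} M.~Aksoy-Pierson, G.~Allon, and A.~Federgruen. Price competition under mixed multinomial logit demand functions. \emph{Management Science}, 59, 2013.
\bibitem[Am\'endola and Rodriguez(2026)]{AR} C.~Am\'endola and J.~I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
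\bibitem[Ax(1971)]{Ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93, 1971.
\bibitem[Berry et~al.(1995)]{BLP} S.~Berry, J.~Levinsohn, and A.~Pakes. Automobile prices in market equilibrium. \emph{Econometrica}, 63, 1995.
\bibitem[Caplin and Nalebuff(1991)]{CN} A.~Caplin and B.~Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. \emph{Econometrica}, 59, 1991.
\bibitem[Cardell(1997)]{Cardell} N.~S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. \emph{Econometric Theory}, 13, 1997.
\bibitem[Cartan(1957)]{Cartan} H.~Cartan. Vari\'et\'es analytiques r\'eelles et vari\'et\'es analytiques complexes. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 85, 1957.
\bibitem[Conlon and Gortmaker(2020)]{CG} C.~Conlon and J.~Gortmaker. Best practices for differentiated products demand estimation with PyBLP. \emph{RAND Journal of Economics}, 51, 2020.
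\bibitem[Datta(2003)]{Datta} R.~S. Datta. Universality of Nash equilibria. \emph{Mathematics of Operations Research}, 28, 2003.
\bibitem[Debreu(1970)]{Debreu} G.~Debreu. Economies with a finite set of equilibria. \emph{Econometrica}, 38, 1970.
\bibitem[{\L}ojasiewicz(1965)]{Loj} S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.
\bibitem[Lu and Saito(2022)]{LS} J.~Lu and K.~Saito. Mixed logit and pure characteristics models. Working paper, 2022.
\bibitem[Mas-Colell(1977)]{MasColell} A.~Mas-Colell. On the equilibrium price set of an exchange economy. \emph{Journal of Mathematical Economics}, 4, 1977.
\bibitem[McFadden(1981)]{McFadden} D.~McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.
\bibitem[McFadden and Train(2000)]{MT} D.~McFadden and K.~Train. Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics}, 15, 2000.
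\bibitem[Morrow and Skerlos(2011)]{MS} W.~R. Morrow and S.~J. Skerlos. Fixed-point approaches to computing Bertrand--Nash equilibrium prices under mixed-logit demand. \emph{Operations Research}, 59, 2011. Technical companion: arXiv:1012.5836.
\bibitem[Nehzati and Cussen(2026)]{NC} M.~Nehzati and D.~Cussen. Inference from random restarts. arXiv preprint, February 2026.
\bibitem[Okuno(2026)]{Okuno} A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.
\bibitem[Wilkie(1996)]{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9, 1996.
\end{thebibliography}

\appendix

\section{Finiteness Arguments}\label{app:finite}

We use three published results.
\begin{itemize}
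\item \emph{Ax's theorem} \citep[Theorem~3]{Ax}. Let $y_1,\dots,y_r$, with $r\ge1$, be holomorphic germs in one variable that are linearly independent over $\Q$ modulo constants. Then $\CC(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\CC$.
\item \emph{Curve selection} \citep[Section~19]{Loj}. Every non-isolated zero of a real-analytic map lies on a nonconstant real-analytic arc of zeros.
\item \emph{Uniform finiteness}. The real field with exponentiation is o-minimal \citep{Wilkie}. Consequently, the finite members of a definable family of sets have bounded size.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let the types be $(\alpha_t,v_t)$, $t\le T$.

\emph{Step 1: compactness.}
Stationary markups are positive by Lemma~\ref{lem:rto}. For positive $m$ and any type,
$\alpha\sigma_lm_l\le\alpha m_le^{\alpha(v_l-m_l)}\le e^{\alpha v_l}$.
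The bracket in \eqref{eq:foc} is therefore negative for every type once $m_j>\max_t\alpha_t^{-1}(1+\sum_le^{\alpha_tv_{tl}})$. Hence $S(\nu)$ is compact.

\emph{Step 2: solving for markups.}
Write $F(m)=s(m)-M(m)m$, where
\[
M_{jl}=\int\alpha\sigma_j\big(1_{\{l=j\}}-1_{\{l\sim j\}}\sigma_l\big)\,d\nu .
\]
For real $m$ we have $M_{jj}-\sum_{l\ne j}|M_{jl}|=\int\alpha\sigma_j(1-\sum_{l\sim j}\sigma_l)\,d\nu>0$, so $M$ is invertible. Thus $m=M^{-1}s$ on $S(\nu)$. The entries of $M$ and $s$ are rational functions of the quantities $e^{-\alpha_tm_j}$.

\emph{Step 3: excluding arcs.}
If $S(\nu)$ is infinite, it has a non-isolated point and so contains a nonconstant analytic arc $m(\tau)$. Among the germs $-\alpha_tm_j(\tau)$, choose a maximal family $y_1,\dots,y_r$ that is linearly independent over $\Q$ modulo constants. Then $r\ge1$. By maximality, each $e^{-\alpha_tm_j(\tau)}$ is algebraic over the field $E=\CC(e^{y_1},\dots,e^{y_r})$. By Step~2, each $m_j(\tau)$, and hence each $y_i$, is algebraic over $E$. The field generated by the $y_i$ and $e^{y_i}$ therefore has transcendence degree at most $r$. This contradicts Ax's theorem, so $S(\nu)$ is finite.

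For fixed $d$, $T$, and ownership, the sets $S(\nu)$ form a definable family parametrized by the types and their weights. There are finitely many ownership structures, so uniform finiteness gives the bound.
\end{proof}

\section{Representation Arguments}\label{app:rep}

From here on, $c$ and $C$ denote positive constants that may change from line to line. We repeatedly use the inequalities $e^{-|u|_1}\omega(v)\le\omega(v-u)\le e^{|u|_1}\omega(v)$. With the convention $\hat f(\zeta)=\int e^{\ii\zeta\cdot v}f(v)\,dv$,
\begin{equation}\label{eq:Khat}
\hat K_\alpha(\zeta)=\Gamma\Big(1+\frac{\ii}{\alpha}\sum_j\zeta_j\Big)\prod_j\Gamma\Big(1-\frac{\ii\zeta_j}{\alpha}\Big).
\end{equation}

\subsection{Deconvolution}

\begin{lemma}\label{lem:deconv}
For every $\varepsilon>0$ there is $t_0=t_0(d,\varepsilon)$ with the following property. If $\rho\in(0,\frac12]$, $\|f\|_\rho<\infty$, and $\alpha\rho\ge t_0$, then $f=g*K_\alpha$ for a continuous real $g$ with $|g-f|\le\varepsilon\|f\|_\rho\,\omega$.
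\end{lemma}
\begin{proof}
Put $f^\sharp(v)=2^{-d}\sum_{y\in\{\pm\rho\}^d}f(v+\ii y)$. This function is real and satisfies $|f^\sharp|\le\|f\|_\rho\,\omega$. Shifting contours shows that its Fourier transform is $\hat f(\zeta)\prod_j\cosh(\rho\zeta_j)$. For $\max(d,8)\le t\le\infty$, define $k_t$ by
\[
\hat k_t(\zeta)=\frac1{\hat K_t(\zeta)\prod_j\cosh\zeta_j},\qquad\text{where }\hat K_\infty:=1 .
\]
The function $1/\Gamma$ is entire, and Stirling's formula gives $|1/\Gamma(1+z)|\le Ce^{2|\im z|}$ for $|\re z|\le1$. Also $|\cosh z|\ge ce^{|\re z|}$ for $|\im z|\le1$. Hence $\hat k_t$ is holomorphic on $|\im\zeta|_\infty\le1$, where
\[
|\hat k_t(\zeta)|\le Ce^{(4/t-1)|\re\zeta|_1}\le Ce^{-|\re\zeta|_1/2}.
\]
Moreover $\hat k_t\to\hat k_\infty$ pointwise as $t\to\infty$. Shift the inversion integral to $\im\zeta_j=-\operatorname{sign}u_j$ and use dominated convergence. This gives $|k_t(u)|\le Ce^{-|u|_1}$ and $\sup_ue^{|u|_1}|k_t(u)-k_\infty(u)|\to0$. Each $k_t$ is real, because $\hat k_t(-\zeta)=\overline{\hat k_t(\zeta)}$ for real $\zeta$.

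Let $g_t(v)=\int f^\sharp(v-\rho u)k_t(u)\,du$. Then $\hat g_t=\hat f/\hat K_{t/\rho}$, so $g_\infty=f$ and $g_{\alpha\rho}*K_\alpha=f$. Finally,
\[
|g_t-f|\le\|f\|_\rho\,\omega\int e^{|u|_1/2}|k_t(u)-k_\infty(u)|\,du .
\]
The integral depends only on $t$ and $d$, and it tends to zero.
\end{proof}

Proposition~\ref{prop:rep}(a) follows by choosing $\varepsilon$ with $\varepsilon\|f\|_\rho<\inf f/\omega$.

\subsection{Smooth Densities}

\begin{proof}[Proof of Proposition~\ref{prop:rep}(b)]
For each integer $q\ge1$, let $\varphi_q$ be a real polynomial times a Gaussian, with integral one and vanishing moments of orders $1,\dots,q-1$. For $\tau\le1$, let $f_{q,\tau}$ be the convolution of $f$ with $\tau^{-d}\varphi_q(\cdot/\tau)$. It is an entire function.

Let $P_{v,q}$ be the Taylor polynomial of $f$ at $v$ of degree $q-1$. The convolution reproduces this polynomial, also at complex arguments. For $|y|_\infty\le2\tau$, Taylor's theorem therefore gives
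\[
|(f_{q,\tau}-P_{v,q})(v+\ii y)|
=\Big|\int(f-P_{v,q})(v-\tau u)\,\varphi_q(u+\ii y/\tau)\,du\Big|
\le B_q\tau^q\omega(v)
\]
for some constant $B_q$. Enlarging $B_q$, the same bound holds for $|(P_{v,q+1}-P_{v,q})(v+\ii y)|$, and we may assume that $B_q$ increases with $q$.

Let $\tau_i=2^{-i}$. Let $q_i$ increase to infinity in steps of at most one, so slowly that $B_{q_i}\le2^i$ for large $i$. Put $f_i=f_{q_i,\tau_i}$. Then $\sup|f_i-f|/\omega\to0$, and
\[
\|f_i-f_{i-1}\|_{\tau_i}\le\varepsilon_i:=3B_{q_i}\tau_{i-1}^{q_{i-1}} .
\]
The numbers $\varepsilon_i$ are $O(2^{-ir})$ for every $r$.

The function $\omega_0(v)=\prod_j(\cosh v_j)^{-1}$ satisfies $\omega_0\ge\omega$ and $\|\omega_0\|_{1/2}<\infty$. Write
\[
f=\Big(f_{i_0}-2\omega_0\sum_{i>i_0}\varepsilon_i\Big)+\sum_{i>i_0}\big(f_i-f_{i-1}+2\varepsilon_i\omega_0\big).
\]
For large $i_0$, the first term is at least $f/2$ and has bounded $\|\cdot\|_{\tau_{i_0}}$ norm. The term with index $i>i_0$ is at least $\varepsilon_i\omega$ and has $\|\cdot\|_{\tau_i}$ norm at most $C\varepsilon_i$. By Lemma~\ref{lem:deconv}, there is one constant $t_0\ge4d$ such that, with $\alpha_i=t_02^i$, each term equals $g_i*K_{\alpha_i}$ for some $g_i\asymp\omega$. For $i>i_0$ we have $\int g_i\le C\varepsilon_i$, which gives the moment bounds. Every choice depended only on $d$ and the constants in the hypotheses.
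\end{proof}

\subsection{Countably Many Types}

\begin{proof}[Proof of Proposition~\ref{prop:rep}(c)]
Fix $\beta>\alpha$. Let $U$ be a positive stable variable with $\EE e^{-xU}=\exp(-x^{\alpha/\beta})$, independent of a standard Gumbel variable $\xi$. Then
\[
\PP(\xi+\log U\le x)=\EE\exp(-Ue^{-x})=\exp(-e^{-\alpha x/\beta}),
\]
so $(\xi+\log U)/\beta$ has the law of $\xi/\alpha$. Applying this to each shock gives $K_\alpha=J*K_\beta$ for a probability density $J$. Since $\alpha\ge4d$, equation \eqref{eq:Khat} and Stirling's formula show that $\hat J=\hat K_\alpha/\hat K_\beta$ is holomorphic and decays exponentially on $|\im\zeta|_\infty\le2$. Shifting contours gives $J(u)+|\nabla J(u)|\le Ce^{-2|u|_1}$. In particular, $g*J\asymp\omega$.

Partition $\R^d$ into cubes of side $\delta\le1$. Let $g^\delta$ be the atomic measure that puts the $g$-mass of each cube at its center. Then
\[
|(g-g^\delta)*J|(v)\le C\delta\int g(u)e^{-2|v-u|_1}\,du\le C\delta\,\omega(v).
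\]
For small $\delta$, the function $\tilde g=\frac12g*J+\frac12(g-g^\delta)*J$ therefore satisfies $\tilde g\asymp\omega$. It has half the mass of $g$, and
\[
g*K_\alpha=\tfrac12g^\delta*K_\alpha+\tilde g*K_\beta .
\]
Apply the same step to $(\tilde g,\beta)$, and continue along a strictly increasing sequence of price coefficients in $[\alpha,\alpha+\varepsilon]$. After $i$ steps, the remainder is nonnegative and has mass $2^{-i}\int g$. The sum of the atomic measures thus represents $g*K_\alpha$.
\end{proof}

\section{Realization Arguments}\label{app:realize}

In this appendix every firm sells one product. We first work with shock-free populations, and we apply Proposition~\ref{prop:rep} at the end.

\subsection{Surplus Functions}

For $f=O(\omega)$, define
\[
\Phi[f](m)=\int\max\{0,v_1-m_1,\dots,v_d-m_d\}\,f(v)\,dv .
\]
This function is Lipschitz. The map $f\mapsto\Phi[f]$ is a convolution, so it commutes with Gaussian smoothing. If $f$ is a probability density, the shares are $s_j=-\partial_j\Phi[f]$. The first-order conditions are then $F=\cF\Phi[f]$, where
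\[
(\cF\Phi)_j=-\partial_j(m_j\partial_j\Phi).
\]
For positive markups, $m_j(\cF\Phi)_j$ is minus the second derivative of $\Phi$ with respect to $\log m_j$. Put $\cD=\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d)$ and $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:surplus}
\leavevmode
\begin{enumerate}
\item[(a)] If $P(m)=\int_{v\le m}f$, then $\Phi[f](m)=\int_0^\infty\big(\int f-P(m+t\one)\big)\,dt$.
\item[(b)] If $\psi$ is smooth, and it and its derivatives are $O(\omega)$, then $\int\cD\psi=0$ and $\Phi[\cD\psi]=\psi$.
\item[(c)] Let $f$ be a continuous probability density with $c\,\omega\le f\le C\omega$, and let $L>C/c$. Then $F_j(m)>0$ if $m_j\le1/L$, and $F_j(m)<0$ if $m_j\ge L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximum in the definition of $\Phi$ is the length of $\{t\ge0:v\not\le m+t\one\}$, which gives (a). For $f=\cD\psi$ we have $\int f=0$ and $P(m+t\one)=\frac d{dt}\psi(m+t\one)$, which gives (b).

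For (c), let $o=\max\{0,\max_{l\ne j}(v_l-m_l)\}$. Then
\[
s_j=\int\!\!\int_{m_j+o}^\infty f(v)\,dv_j\,dv_{-j},\qquad
-\partial_js_j=\int f(m_j+o,v_{-j})\,dv_{-j}.
\]
When $m_j\ge0$, these two integrals coincide if $f$ is replaced by $\omega$. Hence $-\partial_js_j/s_j\in[c/C,C/c]$, and the signs of $F_j=s_j+m_j\partial_js_j$ follow. When $m_j<0$, both terms of $F_j$ are positive.
\end{proof}

\subsection{A Population With Flat Profits}

Fix $0<a<b$. Choose a smooth $\lambda:[0,\infty)\to(0,\infty)$, equal to $1$ for large $t$, such that $1-t\lambda(t)$ is positive on $[0,a)$, zero on $[a,b]$, and negative on $(b,\infty)$. For use in Appendix~\ref{app:application}, we also require
\begin{equation}\label{eq:flat}
1-t\lambda(t)=e^{-1/(a-t)}\ \text{ just left of }a,\qquad
1-t\lambda(t)=-e^{-1/(t-b)}\ \text{ just right of }b .
\end{equation}
For a constant $D(0)>0$ and $t\ge0$, set
\[
D(t)=D(0)e^{-\int_0^t\lambda},\qquad u(t)=1-\int_t^\infty D,\qquad R(t)=tD(t).
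\]
Then $R'(t)=D(t)(1-t\lambda(t))$. On $[a,b]$, the function $R$ is constant and $u$ is affine in $\log t$.

\begin{lemma}\label{lem:base}
If $D(0)$ is small, then $u\ge\frac12$ and there is a probability density $f_0\asymp\omega$ with $\Phi[f_0](m)=1-\prod_ju(m_j)$ on $[0,\infty)^d$.
\end{lemma}
\begin{proof}
The bound on $u$ is immediate. For this proof only, extend $D$ and $u$ to $t<0$ by $D(0)e^t$ and $u(0)e^t$. Let
\[
P(m)=\prod_j\min\{e^{m_j},1\}-\sum_jD(m_j)\prod_{l\ne j}u(m_l),\qquad f_0=\partial_1\cdots\partial_dP .
\]
All the one-variable factors are absolutely continuous and vanish at $-\infty$. Hence $\int_{v\le m}f_0=P(m)$ and $\int f_0=1$.

Consider the open orthant on which $\{j:v_j>0\}=I$. If $I$ is empty, then $f_0=(1-dD(0)u(0)^{d-1})\,\omega$ there. Otherwise
\[
f_0(v)=\Big[\sum_{j\in I}\lambda(v_j)-(d-|I|)\frac{D(0)}{u(0)}\Big]\prod_lu'(v_l).
\]
Both $\lambda(t)$ and $e^{|t|}u'(t)$ lie between positive constants, and $\lambda$ does not depend on $D(0)$. Thus $f_0\asymp\omega$ for small $D(0)$. For $m\ge0$ and $t>0$ we have $1-P(m+t\one)=\frac d{dt}\prod_ju(m_j+t)$. Now apply Lemma~\ref{lem:surplus}(a).
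\end{proof}

Fix such a $D(0)$ and constants with $c_0\omega\le f_0\le C_0\omega$. Fix
\[
L>\max\{16C_0/c_0,\ b,\ 1/a\},\qquad B=[1/L,L]^d .
\]
Call a continuous probability density \emph{admissible} if it lies between $c_0\omega/4$ and $4C_0\omega$. By Lemma~\ref{lem:surplus}(c), all stationary points of an admissible density lie in $B$. Finally, fix a smooth function $\chi$, compactly supported in $(0,\infty)^d$, that equals one near $B$.

\subsection{Placing the Equilibria}

Let $d=2k$ and $V\subset[a,b]^k$. Let $h$ be a smooth function on $\R^k$ with zero set $V$, and pick $w^0\in V$. Pair firm $i$ with firm $k+i$. For positive $m$, write
\[
x_j=\log m_j,\quad z_i=x_i-x_{k+i},\quad w_i=\frac{m_i+m_{k+i}}2,\quad g_i=h(w)^2(w_i-w_i^0).
\]
For $\kappa\ge0$ and $\eta>0$, define
\[
\Psi=\sum_{i\le k}\Big[\frac{x_i^3+x_{k+i}^3}6-\frac{x_ix_{k+i}(x_i+x_{k+i})}2+\frac\kappa2z_i^2g_i\Big],
\qquad f^*=f_0+\eta\,\cD(\chi\Psi).
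\]
Once $\kappa$ is chosen, we take $\eta$ so small that $c_0\omega/2\le f^*\le2C_0\omega$. By Lemma~\ref{lem:surplus}(b), $f^*$ is a probability density. Its surplus is $\Phi^*=\Phi[f_0]+\eta\chi\Psi$, which is smooth on $(0,\infty)^d$. Put $F^*=\cF\Phi^*$.

\begin{lemma}\label{lem:target}
For small $\kappa>0$, the field $F^*$ vanishes on $Z$, and there is $c>0$ such that
\begin{align}
|F^*(m)|&\ge c\,\big(|z|+|h(w)|^3\big)&&\text{for }m\in B,\label{eq:lower}\\
(t-m_j)\,F^*_j(t,m_{-j})&\le-c\,(t-m_j)^2&&\text{for }m\in Z,\ t\in[1/L,L],\ j\le d.\label{eq:strict}
\end{align}
The vanishing on $Z$ and \eqref{eq:strict} also hold for $\kappa=0$.
\end{lemma}
\begin{proof}
Let $r_j=m_jR'(m_j)\prod_{l\ne j}u(m_l)$. This is nonnegative if $m_j\le b$ and nonpositive if $m_j\ge a$. On $B$, for a member $j$ of pair $i$,
\begin{equation}\label{eq:Fstar}
m_jF^*_j=r_j-\eta\,\partial_{x_j}^2\Psi,\qquad
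\partial_{x_j}^2\Psi=\pm z_i+\kappa g_i+\kappa\,O(|z|_1).
\end{equation}
The sign is $+$ for $j=i$ and $-$ for $j=k+i$, and the implied constant does not depend on $\kappa$ or $\eta$. On $Z$ we have $r=0$, $z=0$, and $g=0$, so $F^*=0$.

If $w_i\ge w_i^0$, let $j$ be the member of pair $i$ with the larger markup. Then $r_j\le0$, $\pm z_i=|z_i|$, and $g_i\ge0$. If $w_i<w_i^0$, let $j$ be the member with the smaller markup, which reverses all three signs. In both cases,
\[
|m_jF_j^*|\ge\eta\big(|z_i|+\kappa|g_i|-C\kappa|z|_1\big).
\]
Sum over $i$ and take $kC\kappa\le\frac12$, to get $|F^*|\ge c(|z|+|g|)$. Since $|h(w)|\le C|w-w^0|$ on $B$, we have $|g|\ge c|h(w)|^3$. This proves \eqref{eq:lower}.

On $B$ we also have $\partial_{x_j}^3\Psi=1+O(\kappa)\ge\frac12$. Fix $m\in Z$ and replace $m_j$ by $t$. Then $\partial_{x_j}^2\Psi$ has the sign of $t-m_j$ and absolute value at least $\frac12|\log(t/m_j)|$. Moreover $(t-m_j)r_j\le0$, because $m_j\in[a,b]$. Substituting in \eqref{eq:Fstar} gives \eqref{eq:strict}.
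\end{proof}

\subsection{Smoothing Without Moving Equilibria}

Let $f_\delta$ and $\Phi_\delta=\Phi[f_\delta]$ be the convolutions of $f^*$ and $\Phi^*$ with the $N(0,\delta^2I)$ density. They have the following properties.
\begin{itemize}
\item Both are entire. On each tube, $f_\delta$ is $O(\omega)$ and $\Phi_\delta$ grows at most linearly. Indeed, an imaginary shift by $y$ multiplies the modulus of the Gaussian density by $e^{|y|^2/2\delta^2}$.
\item For small $\delta$, we have $c_0\omega/3\le f_\delta\le3C_0\omega$.
\item Each derivative of $\Phi_\delta$ on $\R^d$ is bounded by a constant times a power of $(1+|m|)/\delta$.
\item On compact subsets of $(0,\infty)^d$, the difference $\Phi_\delta-\Phi^*$ and each of its derivatives is $O(\delta)$. This holds because $\Phi^*$ is smooth there and globally Lipschitz.
\end{itemize}

\begin{lemma}[Smooth case]\label{lem:smooth}
There is a smooth admissible density $f$, with every derivative $O(\omega)$, such that $\Phi[f]=\Phi^*$ near $B$.
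\end{lemma}
\begin{proof}
Take $f=f_\delta+\cD\big(\chi(\Phi^*-\Phi_\delta)\big)$ with $\delta$ small, and apply Lemma~\ref{lem:surplus}(b).
\end{proof}

In the analytic case we need to choose $h$ with more care.

\begin{lemma}\label{lem:h}
A compact analytic set $V\subset\R^k$ is the zero set of a real function $h$ on $\R^k$ that extends to a bounded holomorphic function on a tube and has a nonzero limit at real infinity.
\end{lemma}
\begin{proof}
Let $\pi(w)=(2w,\,w\cdot w-1)/(w\cdot w+1)$ be the inverse stereographic projection onto the unit sphere in $\R^{k+1}$. The compact set $\pi(V)$ is the zero set of an analytic function on a neighborhood of it in $\R^{k+1}$. It is therefore the zero locus of a coherent ideal sheaf on $\R^{k+1}$, generated by that function near $\pi(V)$ and by $1$ elsewhere. By \citet[Proposition~15]{Cartan}, any such locus is the common zero set of finitely many analytic functions on all of $\R^{k+1}$. Let $\tilde h$ be the sum of their squares, and put $h=\tilde h\circ\pi$.

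The map $\pi$ has bounded derivative on a thin tube. It thus sends a thin enough tube into a complex neighborhood of the sphere on which $\tilde h$ is holomorphic and bounded. At real infinity, $h$ tends to $\tilde h(0,\dots,0,1)\ne0$.
\end{proof}

\begin{lemma}[Analytic case]\label{lem:analytic}
Suppose $V\subset(a,b)^k$, $h$ is as in Lemma~\ref{lem:h}, and $\kappa>0$ is as in Lemma~\ref{lem:target}. There is a tube-analytic admissible density $f$ such that the zero set of $F=\cF\Phi[f]$ in $B$ is $Z$, and $F$ satisfies \eqref{eq:strict} for some $c>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the construction.}
Let
\[
H(m)=(1+m\cdot m)\Big(\sum_i(m_i-m_{k+i})^2+h(w)^2\Big).
\]
Its real zero set is $Z$. Fix a compact neighborhood $W\subset(a,b)^d$ of $Z$. Since $h$ has a nonzero limit at infinity,
\begin{equation}\label{eq:Hlarge}
H(m)\ge c\,(1+|m|^2)\Big(1+\sum_i(m_i-m_{k+i})^2\Big)\qquad\text{for real }m\notin W .
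\end{equation}

Let $N$ be large and put $\delta=e^{-\sqrt N}$. On $(a,b)^d$, the function $\Phi^*$ is a polynomial in the quantities $\log m_j$, $m_j$, and $h(w)$. Define $\tilde\Phi$ on all of $\R^d$ by the same polynomial, with $\log m_j$ replaced by
\[
\ell_j=\tfrac12\log(m_j^2+\delta H^4).
\]
This is well defined because $m_j\ne0$ on $Z$. Set
\[
\psi=e^{-NH^4}(\tilde\Phi-\Phi_\delta),\qquad f=f_\delta+\cD\psi .
\]

\emph{Step 2: analyticity.}
Fix $N$. On a thin tube, $h$ and its gradient are bounded. So $H$ grows polynomially there, and \eqref{eq:Hlarge} gives
\[
|H^4(m+\ii y)-H^4(m)|\le C|y|\,\big(1+H^4(m)\big).
\]
For real $m$ we also have $m_j^2+\delta H^4\ge c\delta(1+|m|^2+H^4)$. On a thinner tube, whose width may depend on $N$, it follows that $\re(m_j^2+\delta H^4)$ is bounded below by a positive constant and that $\re H^4(m+\ii y)\ge\frac12H^4(m)-1$.

On this tube, $\tilde\Phi$ is holomorphic with polynomial growth, and $\psi$ is holomorphic and $O(e^{-c|m|^2})$. Cauchy's estimates show that $f$ is tube-analytic. Lemma~\ref{lem:surplus}(b) gives $\int f=1$ and $\Phi[f]=\Phi_\delta+\psi$.

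\emph{Step 3: admissibility.}
From now on $m$ is real and $N\to\infty$. Call a function \emph{negligible} on a set if it and each of its derivatives is $O(N^{-r}\omega)$ there, for every $r$. On $W$,
\[
\ell_j-\log m_j=\tfrac12\log(1+\delta H^4/m_j^2)
\]
is $H^4$ times a negligible function. Hence so is $\tilde\Phi-\Phi^*$. The difference $\Phi_\delta-\Phi^*$ is negligible on $B$. The derivatives of $e^{-NH^4}$ on $W$ grow only polynomially in $N$. Therefore $\psi$ is negligible on $W$.

Off $W$, \eqref{eq:Hlarge} shows that $e^{-NH^4}$ and each of its derivatives is $O(e^{-cN(1+|m|^2)})$. The functions $\tilde\Phi$ and $\Phi_\delta$, and each of their derivatives, are bounded by a constant times a power of $(1+|m|)e^{\sqrt N}$. So $\psi$ is negligible off $W$ as well. Thus $f$ is admissible for large $N$.

\emph{Step 4: the zero set.}
We have
\[
\Phi[f]-\Phi^*=(1-e^{-NH^4})(\Phi_\delta-\Phi^*)+e^{-NH^4}(\tilde\Phi-\Phi^*),
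\]
and $1-e^{-NH^4}=H^4\cdot N\int_0^1e^{-tNH^4}dt$. On $W$, the difference $\Phi[f]-\Phi^*$ is therefore $H^4$ times a negligible function. The same holds on $B\setminus W$, where the difference equals $\Phi_\delta-\Phi^*+\psi$ and $H$ is bounded below.

The operator $\cF$ has order two. Hence, uniformly on $B$,
\[
|F-F^*|\le o(1)\,H^2,\qquad |\nabla(F-F^*)|=o(1).
\]
On $B$ we have $H^2\le C(|z|^4+h(w)^4)\le C|F^*|$ by \eqref{eq:lower}. For large $N$, then, $|F-F^*|\le\frac12|F^*|$, so $F$ and $F^*$ have the same zeros in $B$. By Lemma~\ref{lem:target}, these form the set $Z$. Since $F-F^*$ vanishes on $Z$ and has a small gradient, \eqref{eq:strict} passes to $F$ with $c/2$ in place of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Choose $a$ and $b$ with $V\subset(a,b)^k$. Let $f$ be a density from Lemma~\ref{lem:smooth} or Lemma~\ref{lem:analytic}, with $\kappa>0$ small. Any market that represents $f$ realizes $Z$. Indeed, its stationary points lie in $B$, and there they form the set $Z$. At a point of $Z$, inequality \eqref{eq:strict} and Lemma~\ref{lem:surplus}(c) show that each firm's profit strictly increases up to its current markup and strictly decreases afterwards.

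For (a), recall that every closed set is the zero set of a smooth function $h$. Apply Lemma~\ref{lem:smooth} and Proposition~\ref{prop:rep}(b). Then apply Proposition~\ref{prop:rep}(c), with $\varepsilon=1$, to each term of the resulting sum.

For (b), if $V$ is analytic, then Lemma~\ref{lem:analytic} and Proposition~\ref{prop:rep}(a) give (iii), and Proposition~\ref{prop:rep}(c) then gives (iv). Each of (iii) and (iv) implies (ii). Finally, assume (ii), with $\alpha\le\bar\alpha$. If $|\im m|_\infty<\pi/(4\bar\alpha)$, every term in the denominator of $\sigma_j$ has argument in $(-\pi/4,\pi/4)$. So $\sigma_j$ is holomorphic on this tube, with $|\sigma_j|\le\sqrt2$. Hence $F$ is real analytic, and $V$ is the zero set of $w\mapsto\sum_jF_j(w,w)^2$.
\end{proof}

\section{Application}\label{app:application}

This appendix proves Theorem~\ref{thm:simulation}. We identify a price box with the corresponding box of markups, and we write $Z=\{(t,t):a\le t\le b\}$.

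\subsection{The Exact Market}

Apply Appendix~\ref{app:realize} with $k=1$, $V=[a,b]$, and $\kappa=0$. Let $f$ be the density from Lemma~\ref{lem:smooth}. On $B$, its first-order conditions are
\begin{equation}\label{eq:duopoly}
F_1=R'(m_1)u(m_2)-\frac\eta{m_1}\log\frac{m_1}{m_2},\qquad
F_2=R'(m_2)u(m_1)-\frac\eta{m_2}\log\frac{m_2}{m_1}.
\end{equation}

Let $g\ge0$ be smooth, supported in $[b+1,b+2]^2$, and positive at the center of that square. The integral $\int e^{|u|_1}K_A(u)\,du$ is bounded over $A\ge8$. We can therefore scale $g$ so that $g*K_A\le f/2$ for all $A\ge8$. Then $f-g*K_A$ satisfies the hypotheses of Proposition~\ref{prop:rep}(b), with constants independent of $A$. Let $\nu'$ be the resulting measure, and let $\nu''$ have price coefficient $A$ and valuation density $g$. The market
\[
\nu=\nu'+\nu''
\]
represents $f$. All its price coefficients are at least $8$, and each moment of $\alpha$ under $\nu'$ is bounded uniformly in $A$. We choose $A$ below.

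\begin{proof}[Proof of Theorem~\ref{thm:simulation}(a)]
Suppose $m\in B$ and $m_1>m_2$. By \eqref{eq:duopoly}, $F_1<0$ if $m_1\ge a$, and $F_2>0$ otherwise. The case $m_1<m_2$ is symmetric. On the diagonal, $F$ vanishes exactly where $R'$ does. Hence $S(\nu)=Z$. Strictness follows from \eqref{eq:strict} and Lemma~\ref{lem:surplus}(c), as before.

On $[a,b]^2$,
\[
Q=\eta\log\frac{m_1}{m_2}\cdot\Big(-\frac1{m_1\Lambda_1},\ \frac1{m_2\Lambda_2}\Big).
\]
The larger markup falls and the smaller one rises, so each trajectory stays in the square and converges to a point of $Z$. It moves along an integral curve of the nonvanishing $C^1$ field in parentheses. The points of the square that converge to a given limit therefore lie on one such curve, which is a null set. The law of the limit has no atoms, so independent limits are almost surely distinct.
\end{proof}

\subsection{Sampling Error}

Let $F^T$, $\Lambda^T$, and $Q^T$ be the functions associated with $\nu_T$. Put
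\[
G^T=\sqrt T\,(F^T-F),\qquad \gamma_T(t)=G_1^T(t,t)+G_2^T(t,t).
\]
We use a standard fact. For independent copies $Y_i$ of a square-integrable random element $Y$ of a Hilbert space,
\begin{equation}\label{eq:hilbert}
\EE\Big\|T^{-1/2}\sum_{i\le T}(Y_i-\EE Y)\Big\|^2\le\EE\|Y\|^2 .
\end{equation}

\begin{lemma}[The error has one sign]\label{lem:sign}
There is $A$ such that, for all large $T$, each of the events $\{\gamma_T\ge1\text{ on }[a,b]\}$ and $\{\gamma_T\le-1\text{ on }[a,b]\}$ has probability at least $\frac12-\frac\varepsilon2$.
\end{lemma}
\begin{proof}
Label each draw by the component, $\nu'$ or $\nu''$, from which it comes. For $t\in[a,b]$, let $Y_\theta(t)=F_1(t,t;\theta)+F_2(t,t;\theta)$.

For a draw from $\nu''$, put $\varrho=(1+e^{-A(v_1-v_2)})^{-1}$ and $\sigma_0=1-\sigma_1-\sigma_2$. Along $Z$ we have $\sigma_1=\varrho(1-\sigma_0)$, $\sigma_0\le e^{-A}$, and $|d\sigma_0/dt|\le Ae^{-A}$. Equation \eqref{eq:foc} gives
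\[
Y_\theta(t)=1-\sigma_0-At\big[2\varrho(1-\varrho)(1-\sigma_0)^2+\sigma_0(1-\sigma_0)\big].
\]
Define $U_\theta=-2A\varrho(1-\varrho)$ for draws from $\nu''$, and $U_\theta=0$ for draws from $\nu'$. Write $Y_\theta(t)=tU_\theta+Y^\circ_\theta(t)$. The $C^1[a,b]$ norm of $Y_\theta^\circ$ is at most $C$ for draws from $\nu''$, and at most $C(1+\alpha)^2$ for draws from $\nu'$. Its second moment is thus bounded uniformly in $A$.

Accordingly, $\gamma_T(t)=t\bar U_T+\gamma_T^\circ(t)$, where $\bar U_T$ and $\gamma_T^\circ$ are the centered sums of the $U_{\theta_i}$ and $Y^\circ_{\theta_i}$, divided by $\sqrt T$. Apply \eqref{eq:hilbert} in the Sobolev space $H^1(a,b)$, which embeds in $C[a,b]$. By Markov's inequality, there is a constant $C_1$, independent of $A$ and $T$, such that $\sup_{[a,b]}|\gamma_T^\circ|\le C_1$ with probability at least $1-\varepsilon/4$.

The substitution $x=A(v_1-v_2)$ shows that, as $A\to\infty$, $\EE U_\theta$ stays bounded, while $A^{-1}\EE U_\theta^2$ tends to a positive multiple of $\int g(t,t)\,dt>0$. So $\operatorname{Var}U_\theta\to\infty$. Fix $A$ so large that a centered normal variable with this variance exceeds $(C_1+1)/a$ with probability greater than $\frac12-\frac\varepsilon4$. The central limit theorem, applied to $\bar U_T$ and to $-\bar U_T$, completes the proof.
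\end{proof}

We keep this value of $A$ from now on.

\begin{lemma}[High prices are not best responses]\label{lem:high}
There is $\bar m$ such that, with probability tending to one, no markup above $\bar m$ is a best response in $\nu_T$ to a nonnegative rival markup.
\end{lemma}
\begin{proof}
Consider firm $1$; firm $2$ is treated in the same way. At any markup above $\bar m>0$, its profit from type $\theta$ is at most
\[
\Pi_{\bar m}(\theta)=\sup_{t\ge\bar m}t\min\{1,e^{\alpha(v_1-t)}\}\le|v_1|+1/\alpha .
\]
The kernels $K_\alpha$ have mean zero, so Jensen's inequality gives $\int|v_1|\,d\nu\le\int|v_1|f(v)\,dv<\infty$. By dominated convergence, $\int\Pi_{\bar m}\,d\nu<s_1(1,0)$ for large $\bar m$. By the law of large numbers, the same inequality holds for $\nu_T$ with probability tending to one. Against any nonnegative rival markup, a markup of $1$ earns at least the share at $(1,0)$.
\end{proof}

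\subsection{The Simulated Market}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}(b)]
Take $\bar p$ so large that $X$ contains all markups in $[0,\max(L,\bar m)]^2$. On $X$, the derivatives of $F(\cdot;\theta)$ and $\alpha\sigma_j(\cdot;\theta)$ of order at most three are bounded by $C(1+\alpha)^4$. Apply \eqref{eq:hilbert} in $H^3(X)$, which embeds in $C^1(X)$. There is then a constant $C_2$ such that, with probability at least $1-\varepsilon/4$,
\begin{equation}\label{eq:C1}
\|G^T\|_{C^1(X)}+\sqrt T\,\|\Lambda^T-\Lambda\|_{C^1(X)}\le C_2 .
\end{equation}
For large $T$, with probability at least $\frac12-\varepsilon$, we have \eqref{eq:C1}, the conclusion of Lemma~\ref{lem:high}, and $\gamma_T\ge1$ on $[a,b]$. We work on this event and prove the assertion for the endpoint $b$. Put $\tau=T^{-1/2}$. All estimates below are uniform on the event.

\emph{Step 1: there is one stationary point in $X$.}
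Since $F^T\to F$ uniformly, all zeros of $F^T$ in $X$ lie within $o(1)$ of $Z$. At $(t,t)\in Z$, equation \eqref{eq:duopoly} gives
\begin{equation}\label{eq:jac}
\partial_1F_1=\partial_2F_2=-\eta/t^2,\qquad\partial_2F_1=\partial_1F_2=\eta/t^2 .
\end{equation}
Use coordinates $m=(t+y,t-y)$. Choose a compact interval $I$ containing $[a,b]$ in its interior, and $y_0>0$, such that the rectangle $I\times[-y_0,y_0]$ lies in $B$ and $\partial_y(F_1-F_2)<0$ on it. By \eqref{eq:C1}, we may also choose $I$, independently of $T$, so that $\gamma_T\ge\frac34$ on $I$.

The function $F_1-F_2$ is odd in $y$. By monotonicity in $y$ and the implicit function theorem, the zeros of $F_1^T-F_2^T$ in the rectangle form a graph $y=y(t)$ with $\|y\|_{C^1(I)}=O(\tau)$. The function $F_1+F_2$ is even in $y$. It therefore equals $\bar F(t)$ plus $y^2$ times a smooth function, where $\bar F=2uR'$. Along the graph,
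\[
F_1^T+F_2^T=\bar F(t)+\tau\tilde\gamma(t),\qquad\text{with }\ \tfrac12\le\tilde\gamma\le C\ \text{ and }\ |\tilde\gamma'|\le C .
\]
Now $\bar F\ge0$ for $t\le b$, and $\bar F<0$ for $t>b$. So for small $\tau$ this function has a zero, and all its zeros lie in $(b,b+o(1))$. At a zero we have $\tau=-\bar F/\tilde\gamma$, so the derivative there equals
\[
\bar F\cdot\Big(\frac{\bar F'}{\bar F}-\frac{\tilde\gamma'}{\tilde\gamma}\Big).
\]
By \eqref{eq:flat}, $\bar F'/\bar F\to+\infty$ as $t\downarrow b$. The derivative is thus negative at every zero, so there is only one. We conclude that $F^T$ has exactly one zero $m^T$ in $X$, and that $m^T\to(b,b)$.

\emph{Step 2: it attracts all of $X$.}
For $0<\delta<\delta'$, let
\[
\mathcal N=\{m\in[a-\delta,b+\delta]^2:|m_1-m_2|\le\delta'\}.
\]
On $Z$ we have $F=0$, so \eqref{eq:jac} gives $\operatorname{div}Q<0$ there. Choose $\delta'$ so small that $[a-\delta',b+\delta']^2\subset B$ and $\operatorname{div}Q<0$ on $\mathcal N$ for every $\delta<\delta'$. Since $R'=0$ on $[a,b]$, we can then choose $\delta$ so small that the third statement below holds. The first two follow from Lemma~\ref{lem:surplus}(c) and \eqref{eq:duopoly}.
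\begin{itemize}
\item In $X$, we have $F_j>0$ if $m_j\le1/L$, and $F_j<0$ if $m_j\ge L$.
\item In $B$, we have $F_j<0$ if $m_j=\max(m_1,m_2)\ge b+\delta$, and $F_j>0$ if $m_j=\min(m_1,m_2)\le a-\delta$.
\item In $[a-\delta,b+\delta]^2$, we have $F_j<0<F_l$ if $m_j-m_l\ge\delta'$.
\end{itemize}
These are strict inequalities on compact sets, so $Q^T$ satisfies them for large $T$. By \eqref{eq:C1}, also $\operatorname{div}Q^T<0$ on $\mathcal N$. Every trajectory from $X$ thus stays in $X$. It enters and remains in $B$, then in $[a-\delta,b+\delta]^2$, and then in $\mathcal N$.

The set $\mathcal N$ is convex and the divergence is negative on it. By Green's theorem, it contains no periodic orbit and no homoclinic loop. There is only one rest point, so the Poincar\'e--Bendixson theorem shows that the trajectory converges to $m^T$.

\emph{Step 3: it is the unique equilibrium.}
By Lemmas~\ref{lem:rto} and~\ref{lem:high}, every equilibrium of $\nu_T$ is a stationary point in $X$, and hence equals $m^T$.

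Conversely, $t\mapsto F_1(t,b)$ is positive for $t<b$, is negative for $t>b$, and has a negative derivative at $b$. On the range of markups allowed by $X$, the function $t\mapsto F_1^T(t,m_2^T)$ converges to it in $C^1$. For large $T$, it therefore changes sign exactly once, from positive to negative, at $m_1^T$. Together with Lemma~\ref{lem:high}, this shows that $m_1^T$ is a best response among all prices. The same holds for firm $2$, so $m^T$ is an equilibrium.

For the endpoint $a$, use the event on which $\gamma_T\le-1$ on $[a,b]$. In Step~1 we then have $-C\le\tilde\gamma\le-\frac12$, and the zeros lie in $(a-o(1),a)$. There $\bar F>0$, and $\bar F'/\bar F\to-\infty$ as $t\uparrow a$ by \eqref{eq:flat}. The derivative at each zero is again negative, so the zero is unique. Steps~2 and~3 apply with $(a,a)$ as the limit of $m^T$.
\end{proof}

\end{document}
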